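# A Short Proof of the Compact Robust Counterpart for Laminar Signed Budget Uncertainty

Claude

*Autonomous unpublished manuscript*

A laminar signed budget uncertainty set is a box with lower and upper bounds on the sums over a laminar family of index sets. Bertsimas, de Moor, den Hertog, and Donnini showed that, if this set is nonempty and the uncertain coefficients multiply binary variables, the worst case of a linear constraint is given by a recursion over the family. We give a short, self-contained proof of their theorem. We express the worst case as a minimum total shortfall below a target vector. In this form, the coefficients of an innermost set can be merged into one coefficient, and the cost of doing so is exactly one correction term of the recursion. The theorem follows by a single induction on the number of sets. The proof treats all laminar families at once, uses neither duality nor submodularity, and does not require the aggregate bounds to be tightened.

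*Key words:* Robust Optimization, Signed Budget Uncertainty, Laminar Families, Robust Counterpart

---

## 1. Introduction

Robust optimization (RO) requires a constraint to hold for all coefficients in an uncertainty set. A robust counterpart (RC) expresses this requirement in finite form, and its size largely decides whether the model can be solved. For the budget set of Bertsimas and Sim (2004), as for other polyhedra, the usual RC comes from duality and grows with the number of uncertain coefficients.

Smaller formulations exist when the budgets bound signed sums and the affected variables are binary. Kerkkamp (2014) obtains one for a covering problem with a single budget. For objective uncertainty, Goerigk and Lendl (2021) treat budgets on the parts of a partition, and Yaman (2023) treats laminar families, in both cases by reduction to nominal problems. Bertsimas et al. (2026, Theorem 2) give an explicit RC for every nonempty laminar signed budget set, with at most two correction terms per aggregate set. This is the theorem that we reprove.

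The original proof follows two quantities through the hierarchy: the largest sum of the selected coefficients and the smallest sum of the others. It shows that both are attained at one point, and it moves from one level to two levels, to many levels, and finally to levels that are not partitions. It takes seven lemmas and two auxiliary corollaries, and it assumes that redundant bounds have been tightened.

A second route is available from polyhedral combinatorics. The uncertainty set is a generalized polymatroid (Frank and Tardos 1988; see also Borsik et al. 2025, Section 3.1). A known formula describes how the extreme subset sums of such a polyhedron change when the total is bounded (Frank 2011; see Brandenburg et al. 2024 for the integer version). Applying it at each aggregate set yields the recursion, but the inductive step is then supplied by that formula and the submodular theory behind it.

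Our proof follows one quantity, the shortfall below a target, and removes one set at a time. Eliminating variables from the bottom of a tree is standard dynamic programming. The closest instance known to us is in Oki and Sakaue (2023, Section 4.1), who compute an $\ell_1$-nearest integer point under laminar constraints by combining univariate functions with one breakpoint. Our merging step is a one-sided version of that computation. What we add is the observation that the worst-case problem has this form, and that the constants released by merging are the correction terms of the RC.

The paper makes the following contributions.

- We prove the compact RC for binary uncertainty-affected variables and any nonempty laminar signed budget set. The proof consists of one elementary identity and one induction, and it relies on no outside result.
- We show that the formula is valid for the aggregate bounds as given, whether or not they have been tightened.
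- We recover from the same induction the result of Bertsimas et al. (2026, Corollary 2) that a problem with one such robust constraint and $K$ aggregate sets reduces to $2^K$ nominal problems.

*Outline* Section 2 states the theorem. Section 3 presents the shortfall formulation and the reduction to nominal problems, and Section 4 concludes. The proofs are in Appendix A.

*Notation* We write $[n]=\{1,\dots,n\}$ and $(r)_+=\max\{r,0\}$. For a vector $\mathbf v$ and an index set $\mathcal P$, we write $\mathbf v(\mathcal P)=\sum_{j\in\mathcal P}v_j$. Inequalities between vectors are componentwise.

## 2. Robust Constraints with Laminar Signed Budget Uncertainty

We consider the constraint

$$
\mathbf a^\top\mathbf x+\mathbf b^\top\mathbf y\le\beta,\qquad \forall\,\mathbf a\in\mathcal U, \tag{1}
$$

where $\mathbf x\in\{0,1\}^n$, the vector $\mathbf y$ is real, and $\mathbf b$ and $\beta$ are certain.

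### 2.1. The Uncertainty Set

Let $\mathcal P_1,\dots,\mathcal P_K$ be nonempty subsets of $[n]$ such that

$$
\mathcal P_i\subseteq\mathcal P_k\quad\text{or}\quad\mathcal P_i\cap\mathcal P_k=\emptyset,\qquad \text{for all } i<k. \tag{2}
$$

Every laminar family can be listed in this way, for example level by level from the bottom. The sets need not be distinct and need not cover $[n]$. Given real bounds $\mathbf a^-\le\mathbf a^+$ and $\alpha_k^-\le\alpha_k^+$, the laminar signed budget uncertainty set is

$$
\mathcal U=\left\{\mathbf a \;\middle|\; \mathbf a^-\le\mathbf a\le\mathbf a^+,\ \ \alpha_k^-\le\mathbf a(\mathcal P_k)\le\alpha_k^+,\ k\in[K]\right\}. \tag{3}
$$

### 2.2. Compact Robust Counterpart

For a *target* $\mathbf z$ with $\mathbf a^-\le\mathbf z\le\mathbf a^+$, define successively for $k=1,\dots,K$

$$
s_k=\mathbf z(\mathcal P_k)+\sum_{i<k:\ \mathcal P_i\subseteq\mathcal P_k}(u_i+w_i),\qquad
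w_k=\min\{0,\alpha_k^+-s_k\},\qquad
u_k=\max\{0,\alpha_k^--s_k\}. \tag{4}
$$

Thus $s_k+u_k+w_k$ is the point of $[\alpha_k^-,\alpha_k^+]$ nearest to $s_k$.

**THEOREM 1 (Bertsimas et al. 2026, Theorem 2).** *Let the set $\mathcal U$ in (3) be nonempty and let $\mathbf x\in\{0,1\}^n$. Define $w_1,\dots,w_K$ by (4) with the target*

$$
z_j=a_j^+x_j+a_j^-(1-x_j),\qquad j\in[n]. \tag{5}
$$

*Then $\max_{\mathbf a\in\mathcal U}\mathbf a^\top\mathbf x=(\mathbf a^+)^\top\mathbf x+\sum_{k\in[K]}w_k$. Consequently, (1) is equivalent to*

$$
(\mathbf a^+)^\top\mathbf x+\sum_{k\in[K]}w_k+\mathbf b^\top\mathbf y\le\beta. \tag{6}
$$

*Proof* See Appendix A.2. □

Bertsimas et al. (2026) index each set by a level $\ell$ and a position $k$ within that level. When their sets are listed level by level, the sum in (4) runs over their collection $\mathcal D_{\ell,k}$, which is empty on the first level. Hence (4) is their recursion (10)–(14), and Theorem 1 is their statement in full. The terms $u_k$ of the top level, which they leave undefined, play no role in (6). Taking $K=1$ and $\mathcal P_1=[n]$ gives their Theorem 1.

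## 3. The Worst Case as a Minimum Shortfall

### 3.1. Shortfall Formulation

The target (5) is what the adversary would choose if only the box were present. The aggregate bounds may force some coefficients below their targets, and the total of these shortfalls is what the adversary loses. The following result evaluates this loss for every target in the box. Allowing targets that are not vertices is what makes the induction work.

**THEOREM 2.** *Let the set $\mathcal U$ in (3) be nonempty, let $\mathbf a^-\le\mathbf z\le\mathbf a^+$, and define $w_1,\dots,w_K$ by (4). Then*

$$
\min_{\mathbf a\in\mathcal U}\ \sum_{j\in[n]}(z_j-a_j)_+=-\sum_{k\in[K]}w_k. \tag{7}
$$

*Proof* See Appendix A.1. □

The idea is that the other aggregate constraints see the coefficients in $\mathcal P_1$ only through their sum. For a prescribed sum, the cheapest choice moves all these coefficients away from their targets in the same direction. The group therefore behaves like one coefficient with target $s_1+u_1+w_1$, apart from an unavoidable shortfall of $-w_1$.

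**EXAMPLE 1.** Let four coefficients lie in $[0,4]$, with $a_1+a_2\in[2,7]$, $a_3+a_4\in[3,6]$, and total in $[6,9]$. For $\mathbf x=(1,1,0,0)$ the target is $(4,4,0,0)$. Merging the first pair lowers its target from $8$ to $7$, at cost $1$. Merging the second pair raises its target from $0$ to $3$, at no cost. Merging the two resulting coefficients lowers their target from $10$ to $9$, at cost $1$. The worst-case value is $8-2=6$, attained at $\mathbf a=(3,3,3,0)$.

### 3.2. Reduction to Nominal Problems

Each merge introduces one choice between two affine expressions. This gives the enumeration result of Bertsimas et al. (2026, Corollary 2), which extends those of Goerigk and Lendl (2021) and Yaman (2023).

**COROLLARY 1.** *Let the set $\mathcal U$ in (3) be nonempty. There are $2^K$ inequalities $\hat{\mathbf a}^\top\mathbf x+\mathbf b^\top\mathbf y\le\hat\beta$, with $\hat a_j\in\{a_j^-,a_j^+\}$, such that a pair $(\mathbf x,\mathbf y)$ with binary $\mathbf x$ satisfies (1) if and only if it satisfies at least one of them. Hence a problem whose only uncertain constraint is (1) is solved by taking the best of $2^K$ nominal problems.*

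*Proof* See Appendix A.3. □

## 4. Conclusions

For binary uncertainty-affected variables and a nonempty laminar signed budget set, the compact RC records the cost of merging coefficients one set at a time. Each assumption has a single role in the proof. Binary variables turn the worst case into an unweighted shortfall, laminarity allows an innermost set to be merged, and nonemptiness keeps the merged target inside its interval.

For general integer or continuous variables, the shortfalls carry different weights, and a merged group can have several breakpoints. A question for future research is which restrictions on those variables keep the number of breakpoints small enough for a compact RC.

## Appendix A: Proofs for the Laminar Signed Budget Uncertainty Set

### A.1. Proof of Theorem 2

We use induction on $K$, for all $n$ simultaneously. If $K=0$, then $\mathbf a=\mathbf z$ is feasible and both sides of (7) are zero. Let $K\ge1$, and put

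$$
\mathcal P=\mathcal P_1,\qquad s=\mathbf z(\mathcal P),\qquad s'=s+u_1+w_1,\qquad
\mathcal I=[\mathbf a^-(\mathcal P),\mathbf a^+(\mathcal P)]\cap[\alpha_1^-,\alpha_1^+].
$$

The interval $\mathcal I$ is nonempty because $\mathcal U$ is. Since $s'$ is the point of $[\alpha_1^-,\alpha_1^+]$ nearest to $s$, it lies between $s$ and any $t\in\mathcal I$. Both $s$ and $t$ belong to $[\mathbf a^-(\mathcal P),\mathbf a^+(\mathcal P)]$, so $s'\in\mathcal I$.

*Fixing the sum.* For every $t\in\mathcal I$, we have

$$
\min\Big\{\sum_{j\in\mathcal P}(z_j-a_j)_+\ \Big|\ a_j\in[a_j^-,a_j^+],\ j\in\mathcal P,\ \ \mathbf a(\mathcal P)=t\Big\}=(s'-t)_+-w_1. \tag{8}
$$

Indeed, there are two cases.

1. If $t\le s$, then $u_1=0$ and $t\le s'$, so the right-hand side is $s-t$. The objective is at least $\sum_{j\in\mathcal P}(z_j-a_j)=s-t$, with equality at a point of the segment from $\mathbf z$ to $\mathbf a^-$ where $\mathbf a(\mathcal P)=t$.
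2. If $t>s$, then $w_1=0$ and $s'\le t$, so the right-hand side is $0$. The objective is nonnegative, and it vanishes at a point of the segment from $\mathbf z$ to $\mathbf a^+$ where $\mathbf a(\mathcal P)=t$.

*Merging.* By (2), each of $\mathcal P_2,\dots,\mathcal P_K$ contains $\mathcal P$ or is disjoint from it. Their constraints therefore involve the coefficients in $\mathcal P$ only through $t=\mathbf a(\mathcal P)$. Delete the set $\mathcal P_1$ and replace these coefficients by the single coefficient $t$, with individual interval $\mathcal I$ and target $s'$. This preserves inclusion and disjointness among the other $K-1$ sets. The new uncertainty set $\mathcal U'$ is the image of $\mathcal U$ under this replacement, so it is nonempty. The new target $\mathbf z'$ lies in the new box because $s'\in\mathcal I$. Minimizing first over the coefficients in $\mathcal P$ with their sum fixed, we obtain from (8)

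$$
\min_{\mathbf a\in\mathcal U}\sum_j(z_j-a_j)_+=-w_1+\min_{\mathbf a'\in\mathcal U'}\sum_j(z'_j-a'_j)_+. \tag{9}
$$

For a set containing $\mathcal P$, merging adds $u_1+w_1$ to its target sum, and deleting $\mathcal P_1$ removes this same term from the sum in (4). For a set disjoint from $\mathcal P$, neither change occurs. Hence, for $k=2,\dots,K$ in turn, the new instance has the same $s_k$, $u_k$, and $w_k$ as the old one. By the induction hypothesis, the last minimum in (9) equals $-\sum_{k=2}^K w_k$, which proves (7). □

### A.2. Proof of Theorem 1

Let $\mathbf z$ be the target (5) and let $\mathbf a\in\mathcal U$. The shortfall $(z_j-a_j)_+$ equals $a_j^+-a_j$ if $x_j=1$, and it equals $0$ if $x_j=0$. Thus

$$
\mathbf a^\top\mathbf x=(\mathbf a^+)^\top\mathbf x-\sum_{j\in[n]}(z_j-a_j)_+.
$$

Maximizing over $\mathbf a\in\mathcal U$ and applying Theorem 2 gives the result. □

### A.3. Proof of Corollary 1

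We claim that $\sum_k w_k$, as a function of the target $\mathbf z$, is the minimum of $2^K$ affine functions, not necessarily distinct, in which every $z_j$ has coefficient $0$ or $-1$. For $K=0$, take the zero function. For $K\ge1$, merge as in Appendix A.1; the set $\mathcal U'$ does not depend on $\mathbf z$. By induction,

$$
\sum_{k\in[K]}w_k=\min_f\,\{w_1+f(\mathbf z')\},
$$

where $f$ ranges over $2^{K-1}$ such functions. Each $f(\mathbf z')$ has the form $g$ or $g-s'$, where $g$ involves only the targets outside $\mathcal P$. Since

$$
w_1=\min\{0,\ \alpha_1^+-\mathbf z(\mathcal P)\},\qquad
w_1-s'=-s-u_1=\min\{-\mathbf z(\mathcal P),\ -\alpha_1^-\},
$$

each $w_1+f(\mathbf z')$ is the minimum of two functions of the required form. This proves the claim.

Substituting (5), we find that the left-hand side of (6) is the minimum of $2^K$ affine expressions. In each of them, $x_j$ has coefficient $a_j^+$ or $a_j^+-(a_j^+-a_j^-)=a_j^-$. The minimum is at most $\beta$ exactly when one of these expressions is. □
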